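\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\proofname}{\normalfont PROOF}
\newcommand{\sect}[1]{\begin{center}\textbf{#1}\end{center}}
\newcommand{\rr}{\mathbf{r}}

\begin{document}

{\scriptsize UDC 519.8}

\begin{center}
\large\textbf{SUPPLY PLANNING WITH POWER-LAW STORAGE COSTS\\
AND THE HARDNESS OF PARTITIONING SQUARE ROOTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
One product is bought from suppliers with bounded volumes, and holding a stock $I$ costs $cI^\theta$ per unit of time, where $\theta>0$ is a fixed rational number. The fixed delivery charges are rationals written in binary, and all other data are integers. Assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, we prove that the optimal cost can be computed to within $2^{-t}$ in time polynomial in the volumes, $c$, $t$ and the input length if and only if $1/\theta$ is an integer. The lower bound rests on a second result: under the same assumption, no pseudopolynomial algorithm finds a most balanced partition of the square roots of given integers, or of any other fixed positive non-integer rational powers of them. For $\theta=1$ and storage rates that depend on the supplier, the supply problem is shown to be strongly NP-hard.\par}

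\sect{\S 1. Statement of the problem}

A plant needs $P$ units of a product, which it uses at a constant rate $\lambda$. Supplier $i$, $i=1,\dots,n$, ships at most $M_i$ units in total, in lots of at least $m_i$ units, and charges $\alpha_i+\beta_ix$ for a lot of size $x$. A lot arrives when the previous one runs out. Keeping a stock $I$ costs $cI^\theta$ per unit of time, so the storage cost of a lot is
\[
h(x)=\frac{c\,x^{1+\theta}}{(1+\theta)\lambda}.
\]
Power laws of this kind are standard in inventory theory \cite{Weiss,Goh}. We have to choose the numbers of deliveries $r_i\ge0$ and real lot sizes $x_{ij}$ so that
\begin{equation}\label{obj}
\sum_{i=1}^n\sum_{j=1}^{r_i}\bigl(\alpha_i+\beta_ix_{ij}+h(x_{ij})\bigr)\to\min,
\end{equation}
\begin{equation}\label{con}
\sum_{i=1}^n\sum_{j=1}^{r_i}x_{ij}\ge P,\qquad \sum_{j=1}^{r_i}x_{ij}\le M_i,\qquad x_{ij}\ge m_i .
\end{equation}

The exponent $\theta>0$ is a fixed rational number, and we write $\gamma=1/\theta=a/b$ in lowest terms. The numbers $P,\lambda,c$ and $m_i\le M_i$ are positive integers with $\sum M_i\ge P$. The prices $\beta_i\ge0$ are integers, and the fixed charges $\alpha_i\ge0$ are rationals written in binary. Let $L$ be the input length and $U=c+\sum M_i$. The optimal cost may be irrational. We therefore call the problem \emph{pseudopolynomially solvable in the volumes} if this cost can be computed to within $2^{-t}$ in time polynomial in $U$, $L$ and $t$. As in the textbook algorithm for the knapsack problem, the charges may affect the running time only through their length.

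Without storage costs the problem is NP-hard, and it has a pseudopolynomial algorithm and fully polynomial approximation schemes \cite{CEKS,CERSW,NKC}. Burlakova and Servakh \cite{BS} studied the model (\ref{obj})--(\ref{con}) with $\theta=1$. For at most one delivery per supplier they showed that an optimal plan lies on a grid of step $1/(Hc)$ for some $H\le n$. This gave an algorithm with $O(Pn^3c^2\sum(M_i-m_i))$ operations, and they outlined its extension to repeated deliveries. Neither the grid nor the number of operations depends on the $\alpha_i$.

For other exponents such a grid need not exist. Take $\theta=1/2$, $c=\lambda=1$, $P=11$, $\beta_1=0$, $\beta_2=1$, $[m_1,M_1]=[7,8]$ and $[m_2,M_2]=[3,4]$. Each supplier must deliver exactly once, and the optimal lots are $(11\pm\sqrt{21})/2$. So it is unclear which property of the storage cost makes the problem tractable.

We answer this question for all rational power laws. If $\mathrm{FPT}\ne\mathrm{W[1]}$, the problem is pseudopolynomially solvable in the volumes exactly when $\theta\in\{1,\frac12,\frac13,\dots\}$ (Theorems \ref{alg} and \ref{dich}). Thus the model of \cite{BS} has the largest tractable exponent.

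The main step concerns a more basic problem. Given positive integers $y_1,\dots,y_n$, choose signs so that
\begin{equation}\label{part}
\bigl|\pm y_1^\gamma\pm\dots\pm y_n^\gamma\bigr|\to\min .
\end{equation}
For $\gamma=1/2$ this is the general form of Floyd's problem of partitioning square roots \cite{Knuth}. For integer $\gamma$, dynamic programming solves (\ref{part}) in time polynomial in $\sum y_i$. We prove that for every non-integer rational $\gamma>0$ no such algorithm exists unless $\mathrm{FPT}=\mathrm{W[1]}$ (Theorem \ref{roots}). Finally, for $\theta=1$ the supply problem becomes strongly NP-hard once $c$ may depend on the supplier (Theorem \ref{strong}).

The closest earlier result known to us is Wojtczak's theorem that Partition with rational weights is strongly NP-complete \cite{Woj}. It relies on exact identities between fractions. That approach is not available for (\ref{part}): radicals with irrational ratios are linearly independent over $\mathbb Q$, so an exact identity splits into separate integer problems, each solvable in pseudopolynomial time. The hardness has to come from near cancellation. We know of no earlier lower bound for (\ref{part}) with the $y_i$ written in unary.

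\sect{\S 2. Discreteness and an algorithm for integer $\gamma$}

In this section $\gamma$ is an integer. The lots need not lie on a grid, but the total supply, viewed as a function of the marginal price $\mu$, ranges over a set of pseudopolynomial size.

For $1\le r\le M_i/m_i$ and $\mu\ge0$, let $x_{ir}(\mu)$ be the point of $[m_i,M_i/r]$ nearest to $(\lambda\max\{\mu-\beta_i,0\}/c)^\gamma$. It minimizes $(\beta_i-\mu)x+h(x)$ on this segment. Put
\[
X_{ir}=r\,x_{ir},\qquad C_{ir}=r\bigl(\alpha_i+\beta_ix_{ir}+h(x_{ir})\bigr),\qquad X_{i0}=C_{i0}=0 .
\]
For $\rr=(r_1,\dots,r_n)$ let $X_\rr=\sum_iX_{ir_i}$ and $C_\rr=\sum_iC_{ir_i}$. The function $X_\rr$ is continuous and nondecreasing, and it equals $\sum_{r_i>0}M_i$ for large $\mu$.

\begin{lem}\label{kkt}
Suppose that a feasible plan with delivery numbers $\rr$ exists, and let $\mu_\rr$ be the least $\mu\ge0$ with $X_\rr(\mu)\ge P$. Then the lots $x_{ir_i}(\mu_\rr)$ form a cheapest such plan.
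\end{lem}

\begin{proof}
Averaging the lots of one supplier keeps a plan feasible and, by convexity, does not raise its cost. Consider an averaged feasible plan of volume $X$ and cost $C$, and put $\mu=\mu_\rr$. By the choice of $x_{ir}$ we have $C\ge C_\rr(\mu)+\mu(X-X_\rr(\mu))$. The last term is nonnegative, since either $\mu=0$ or $X_\rr(\mu)=P\le X$.
\end{proof}

Mark the points $0$, $\beta_i+cm_i^\theta/\lambda$ and $\beta_i+c(M_i/r)^\theta/\lambda$ for all admissible $i$ and $r$. Consecutive marked points bound at most $2U$ closed intervals. Each $\mu_\rr$ lies in one of them, because all $X_{ir}$ are constant beyond the last point.

\begin{lem}\label{disc}
Let $J$ be one of these intervals. On $J$ the functions $X_\rr$ are polynomials of degree at most $\gamma$, and at most $U^{O(\gamma^2)}$ of them are distinct. If $X_\rr=X_{\rr'}$ on $J$, then $C_\rr-C_{\rr'}$ is constant on $J$.
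\end{lem}

\begin{proof}
Throughout $J$, each $X_{ir}$ equals $rm_i$, or $M_i$, or $r(\lambda(\mu-\beta_i)/c)^\gamma$. If the third case never occurs, every $X_\rr$ is an integer in $[0,U]$. Otherwise fix a supplier $i_0$ for which it occurs and put $z=\lambda(\mu-\beta_{i_0})$. In the third case $0\le\lambda(\mu-\beta_i)\le cM_i^\theta\le U^2$ on $J$. Hence $c^\gamma X_{ir}=r(z+d_i)^\gamma$, where $d_i=\lambda(\beta_{i_0}-\beta_i)$ is an integer with $|d_i|\le U^2$. So $c^\gamma X_\rr$ is a polynomial in $z$ whose $\gamma+1$ coefficients are integers of absolute value at most $U(2U^2)^\gamma$. This gives the count.

In the third case $\beta_i+h'(x_{ir}(\mu))=\mu$, and in the other two $x_{ir}$ is constant. Therefore $C_\rr'(\mu)=\mu X_\rr'(\mu)$ inside $J$, which proves the last assertion.
\end{proof}

The algorithm treats each interval $J$ separately. It computes rationals $\widetilde C_{ir}$ within $2^{-t}/(4n)$ of the values of $C_{ir}$ at the left end of $J$. It then runs the recursion
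\[
\varphi(i,X)=\min_{0\le r\le M_i/m_i}\bigl\{\widetilde C_{ir}+\varphi(i-1,X-X_{ir})\bigr\},
\]
starting from $\varphi(0,0)=0$ and $\varphi(0,X)=\infty$ for $X\neq0$. The state $X$ is a polynomial, and only reachable states are stored. For every final state $X$ that takes a value of at least $P$ on $J$, the algorithm finds the least $\mu\in J$ with $X(\mu)\ge P$. The vector $\rr$ stored for this state, together with the lots $x_{ir_i}(\mu)$, is a feasible plan. The costs of all these plans are evaluated to within $2^{-t}/4$, and the plan with the least evaluated cost is returned.

Let $\rr^*$ be optimal and let $J$ contain $\mu_{\rr^*}$. The vector $\rr$ stored for the state $X_{\rr^*}$ satisfies $C_\rr\le C_{\rr^*}+2^{-t}/2$ at the left end of $J$. By Lemma \ref{disc} the same holds at $\mu_{\rr^*}$, which is the point selected for this state. By Lemma \ref{kkt} the returned plan is within $2^{-t}$ of the optimum, and so is its evaluated cost. The marked points and the selected points are algebraic numbers of degree at most $\gamma$, so they can be compared and approximated in polynomial time. For $\gamma=1$ all numbers are rational and no rounding is needed. We have obtained the following result.

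\begin{thm}\label{alg}
If $\gamma=1/\theta$ is a fixed integer, then a plan within $2^{-t}$ of the optimum of (\ref{obj})--(\ref{con}), and the optimal cost to within $2^{-t}$, can be found in time $U^{O(\gamma^2)}\,\mathrm{poly}(L,t)$. For $\theta=1$ an exactly optimal plan is found.
\end{thm}

\sect{\S 3. Partition of fractional powers}

In this section and the next, $\gamma=a/b$ is not an integer. We reduce from the problem of deciding whether a graph $\Gamma$ with vertices $0,\dots,\nu-1$ has a clique of size $\kappa$. This problem is W[1]-complete \cite{DF}, so an algorithm with running time $f(\kappa)\nu^{O(1)}$ would give $\mathrm{FPT}=\mathrm{W[1]}$. We may assume $\nu\ge2$ and $\kappa\ge\gamma+2$.

Call a quantity \emph{$\kappa$-bounded} if its absolute value is at most $2^{\kappa^{O(1)}}$, and \emph{small} if its absolute value is at most $2^{\kappa^{O(1)}}\nu^{O(1)}$. The implied constants never depend on $\Gamma$ or $\kappa$. For a rational number these words refer to its numerator and denominator.

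A signed sum of powers of integers close to $N$ is very near zero when many Taylor coefficients in $1/N$ cancel. This is the usual way to construct tiny sums of square roots \cite{QW}. Here we use it to impose many linear equations at once while $N$ stays small. We cannot prescribe the matrix of these equations. We show instead that every matrix in general position can express the clique problem (Lemma \ref{sign}), and that general position can be reached (Lemma \ref{nodes}). The first lemma enforces many linear equations by one quadratic equation, an idea that goes back to Behrend \cite{Beh} and appears in reductions between sums and cliques in \cite{ALW}.

Put
\[
d=\kappa(\kappa+1)/2,\qquad m=d(d+1)/2,\qquad k=2m-1 .
\]
Let $B$ be an $m\times k$ matrix in which every $m$ columns are linearly independent. Then each $\xi\in\mathbb Q^d$ extends uniquely to a vector of $\ker B$ of the form
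\[
(\xi,\,0,\dots,0,\,\ell_1(\xi),\dots,\ell_m(\xi)),
\]
where the $\ell_e$ are linear forms. We call $B$ \emph{regular} if, in addition, $\ell_1^2,\dots,\ell_m^2$ form a basis of the space of quadratic forms in $d$ variables.

Let $\Delta$ be the minor on the last $m$ columns. By Cramer's rule the coefficients of $\Delta\ell_e$ are integer polynomials in the entries of $B$. Let $G(B)$ be the product of all $m\times m$ minors of $B$ and the determinant of the coefficient matrix of the forms $(\Delta\ell_e)^2$. Then $B$ is regular exactly when $G(B)\ne0$. The polynomial $G$ has $\kappa$-bounded degree. It is not the zero polynomial, since its last factor is nonzero when the last $m$ columns form the identity matrix and the $\ell_e$ are the $d$ coordinates and their pairwise sums.

\begin{lem}\label{sign}
Let $B$ be a regular integer matrix with $\kappa$-bounded entries. In small time one can construct $k$ lists of positive integers, with small total sum, that have the following property. The graph $\Gamma$ has a $\kappa$-clique if and only if the members of the lists can be given signs so that the vector $v\in\mathbb Z^k$ of signed list sums satisfies $Bv=0$.
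\end{lem}

\begin{proof}
No coordinate vanishes identically on the row space of $B$ or on its kernel. Both spaces have $\kappa$-bounded integer bases, and on each of them the product of the coordinates is a nonzero polynomial of degree $k$. By trying all combinations of basis vectors with coefficients in $\{0,\dots,k\}$, we find $\kappa$-bounded integer vectors $\rho$ in the row space and $g$ in the kernel that have no zero entries.

Write $B=(B',B'')$, where $B'$ has $m-1$ columns. Call the first $m-1$ entries of a vector its head and the last $m$ entries its tail. A vector $\eta\in\mathbb Q^m$ is the tail of a kernel vector if and only if $\det(B',B''\eta)=0$. This equation reads $\sum_e\psi_e\eta_e=0$, where the $\psi_e$ are nonzero minors of $B$. Fix a nonzero minor $\Delta'$ of order $m-1$ of $B'$. If such a tail lies in $\Delta'\mathbb Z^m$, then the head is integral.

\emph{Step 1: one choice per column.} Name the first $d$ coordinates $\xi_s$ ($1\le s\le\kappa$) and $\xi_{s,s'}$ ($1\le s<s'\le\kappa$). We define a set $Y_i$ of permitted values for each of the $k$ coordinates. For $\xi_s$ we permit $\Delta u$, where $u$ is a vertex. For $\xi_{s,s'}$ we permit $\Delta(\nu u+u')$, where $(u,u')$ is an ordered pair of adjacent vertices. A $\kappa$-clique exists exactly when
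\[
\Phi(\xi)=\sum_{s<s'}(\xi_{s,s'}-\nu\xi_s-\xi_{s'})^2
\]
vanishes at some permitted values. For $d<i<m$ let $Y_i=\{0\}$. At permitted values the forms $\ell_e$ take small integer values. For $i\ge m$ let $Y_i$ be a small interval of integers that contains them all.

By regularity $\Phi=\sum_e\omega_e\ell_e^2$, where the $\omega_e$ are small rationals with a $\kappa$-bounded common denominator. Choose a $\kappa$-bounded integer $\Omega>0$ with $\Omega\omega_e/\psi_e\in\Delta'\mathbb Z$ for all $e$. Put
\[
f_i=0\quad(i<m),\qquad f_{m-1+e}(x)=\Omega\omega_ex^2/\psi_e\quad(1\le e\le m).
\]
If $\xi\in\prod_iY_i$ and $B\xi=0$, then $\sum_e\psi_ef_{m-1+e}(\xi_{m-1+e})=\Omega\Phi(\xi)$. Hence a $\kappa$-clique exists if and only if
\begin{equation}\label{star}
\text{for some }\xi\in\ker B\cap\textstyle\prod_iY_i,\ \ (f_m(\xi_m),\dots,f_k(\xi_k))\text{ is the tail of a kernel vector.}
\end{equation}
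The head of that vector is then integral, and its entries are bounded by a small integer $W$ that can be computed in advance.

\emph{Step 2: sublists.} Put $\chi_i=\bigl((k+1)^{k+1}+(k+1)^i\bigr)\prod_{i'\ne i}\rho_{i'}$. List $i$ contains the triples $(\chi_i,x,f_i(x))$, $x\in Y_i$. For $i<m$ it also contains $W$ copies of each of $(0,0,1)$ and $(0,0,-1)$. Consider sublists with sums $S_i\in\mathbb Z^3$. Call them \emph{good} if each of the three coordinates of $(S_i-(\chi_i,0,0))_{i=1}^k$ forms a kernel vector.

Suppose that good sublists contain $n_i$ triples of the first kind from list $i$. Multiplying the first kernel vector by $\rho$ gives
\[
\Bigl(\sum_in_i\Bigr)(k+1)^{k+1}+\sum_in_i(k+1)^i=k(k+1)^{k+1}+\sum_i(k+1)^i .
\]
The right side is less than $(k+1)^{k+2}$, so $\sum n_i\le k$. Both sides are then expansions in base $k+1$, and all $n_i$ equal $1$. The second and third coordinates now give (\ref{star}). Conversely, (\ref{star}) gives good sublists, with the head supplied by the triples $(0,0,\pm1)$.

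\emph{Step 3: signs.} Let $T_i$ be the sum of list $i$. Append a fourth coordinate $0$ to every triple, and add to list $i$ one extra member $(T_i-2(\chi_i,0,0),\,g_i)$. Suppose that signs are chosen so that all four coordinates of the signed sums form kernel vectors, and let $\varepsilon_i$ be the signs of the extra members. Then $(g_i+\varepsilon_ig_i)_i$ and $(g_i-\varepsilon_ig_i)_i$ are kernel vectors with disjoint supports. A nonzero kernel vector has at least $m+1>k/2$ nonzero entries, so one of the two is zero. After reversing all signs if necessary, all $\varepsilon_i$ equal $1$.

When all $\varepsilon_i=1$, the first three coordinates of the $i$th signed sum are $2(S_i-(\chi_i,0,0))$, where $S_i$ is the sum of the triples with a plus sign. So the required signs exist exactly when good sublists exist.

\emph{Step 4: integers.} Take a small integer $X$ that exceeds $\max|B_{ei}|$ times the sum of the absolute values of all coordinates of all members. Replace each member $(p_0,p_1,p_2,p_3)$ by $\sum_jp_jX^j$. If $v^{(j)}$ is the vector of signed sums in coordinate $j$, then the entries of $Bv^{(j)}$ are less than $X$ in absolute value. So $\sum_jX^jBv^{(j)}=0$ holds only if all $Bv^{(j)}=0$. Since the signs are free, we may take absolute values and delete zeros.
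\end{proof}

We now describe the matrices that Taylor expansions will provide. For $i=1,\dots,k$ define a linear functional $\sigma_i$ on polynomials by
\[
\sigma_i(x^r)=\frac{r\,i^{\,r-1}}{\gamma+1-r},\qquad r=0,1,2,\dots
\]
Because $\gamma$ is not an integer, the denominators and all binomial coefficients $\binom\gamma r$ are nonzero. With $\binom{\gamma}{-1}=0$ we have
\begin{equation}\label{binom}
\binom\gamma r\sigma_i(x^r)=\binom{\gamma}{r-1}i^{\,r-1}.
\end{equation}
Put $D=k(m+1)$ and $K=D+m$.

\begin{lem}\label{nodes}
In $\kappa$-bounded time one can find distinct $\kappa$-bounded positive integers $z_1,\dots,z_D$ such that, with $\pi(x)=\prod_j(x-z_j)$, the matrix
\[
B_{ei}=\sigma_i(x^e\pi),\qquad 0\le e<m,\quad 1\le i\le k,
\]
is regular.
\end{lem}

\begin{proof}
We first show that the affine map $\pi\mapsto B$, defined on all monic polynomials of degree $D$, is onto. Otherwise there are reals $u_{ei}$, not all zero, with $\sum_{e,i}u_{ei}\sigma_i(x^{r+e})=0$ for $r=0,\dots,D-1$. Multiplying by $\prod_e(\gamma+1-r-e)$, we get $\sum_iR_i(r)\,i^r=0$ for these $r$, where
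\[
R_i(r)=\sum_eu_{ei}\,i^{\,e-1}(r+e)\prod_{e'\ne e}(\gamma+1-r-e')
\]
is a polynomial of degree at most $m$. A sum of $k$ exponentials with distinct positive bases and polynomial coefficients of degree at most $m$, not all zero, has at most $k(m+1)-1$ real zeros. (This follows from Rolle's theorem; see \cite[Part V, Problem 75]{PS}.) So every $R_i$ vanishes identically. But
\[
R_i(\gamma+1-e)=u_{ei}\,i^{\,e-1}(\gamma+1)\prod_{e'\ne e}(e-e'),
\]
so all $u_{ei}$ are zero, a contradiction.

The map is onto over $\mathbb C$ as well, and every monic complex polynomial splits into linear factors. Hence $G(B)\prod_{j<j'}(z_j-z_{j'})$ is a nonzero polynomial in $z_1,\dots,z_D$. Its degree $D'$ is $\kappa$-bounded. It is nonzero at some point of $\{1,\dots,D'+1\}^D$, which we find by exhaustive search.
\end{proof}

\begin{lem}\label{gap}
Fix a constant $A\ge1$. In small time one can construct integers $y_1,\dots,y_n$ with small sum and $y_i^\gamma\ge5$, and a rational $\delta$ with $\nu^{-\kappa^{O(1)}}\le\delta\le1/A$, such that the minimum in (\ref{part}) is at most $\delta$ if $\Gamma$ has a $\kappa$-clique and at least $A\delta$ otherwise.
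\end{lem}

\begin{proof}
Take $z_j$, $\pi$ and $B$ from Lemma \ref{nodes}. The entries of $B$ are $\kappa$-bounded rationals, and we multiply $B$ by their common denominator. For $v\in\mathbb Z^k$ and $w\in\mathbb Z^D$ consider the functional
\[
E(p)=\sum_iv_i\sigma_i(p)+\sum_jw_j\,p(z_j).
\]
Let $p_1,\dots,p_D$ be the Lagrange basis polynomials of the nodes $z_j$. Together with $x^e\pi$, $0\le e<m$, they form a basis of the polynomials of degree less than $K$. Hence
\begin{equation}\label{equiv}
E(x^r)=0\ \text{ for all }r<K\quad\Longleftrightarrow\quad Bv=0\ \text{ and }\ w_j=-\sum_iv_i\sigma_i(p_j)\ \text{ for all }j.
\end{equation}

Take the lists of Lemma \ref{sign}, and let $S$ be their total sum. We first turn their members into $a$th powers. Choose a small integer $Z>2aS\max|B_{ei}|$ that is divisible by twice the common denominator of the numbers $\sigma_i(p_j)$. Replace each member $s$, within its list, by $u^a$, where $u=\lfloor Zs^{1/a}\rfloor$, and by $Z^as-u^a$ ones. The number of these ones is at most $aZ^{a-1}s$.

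Give signs to the new lists, and let $v$ be the vector of signed sums. Give each old member $s$ the sign of its $u^a$, and let $v'$ be the resulting vector. Then $\|v-Z^av'\|_1\le2aZ^{a-1}S$, so the entries of $Bv-Z^aBv'$ are less than $Z^a$ in absolute value. Thus $Bv=0$ implies $Bv'=0$, and then a clique exists. Conversely, if a clique exists, some signs give $v=Z^av'$ with $Bv'=0$. For this $v$ the numbers $w_j$ in (\ref{equiv}) are even integers. They satisfy $|w_j|\le2W'$ for a small integer $W'$ that can be computed in advance.

Let $N$ be a perfect $ab$th power, to be chosen below, so that $N^\gamma$ and $N^{1/\gamma}$ are integers. The instance consists of the number $u^b(N+i)$ for every member $u^a$ of the new list $i$, including the ones, and of $2W'$ copies of $N^{1/\gamma}(N+z_j)$ for every $j$. A signed sum of their $\gamma$th powers has the form
\[
F=\sum_iv_i(N+i)^\gamma+N\sum_jw_j(N+z_j)^\gamma .
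\]
Here $v$ is a vector of signed list sums, and the $w_j$ range independently over the even integers in $[-2W',2W']$. By the binomial series and (\ref{binom}),
\[
F=N^{\gamma+1}\sum_{r\ge0}F_rN^{-r},\qquad
F_r=\binom{\gamma}{r-1}\sum_iv_i\,i^{\,r-1}+\binom\gamma r\sum_jw_jz_j^r=\binom\gamma rE(x^r).
\]

Let $V=Z^aS+2W'D$, $R=\lceil\gamma+1\rceil\max\{k,z_1,\dots,z_D\}$ and $Q=b^KK!$. Since $|\binom\gamma r|\le(\gamma+1)^r$, we have $|F_r|\le VR^r$. Also $QF_r\in\mathbb Z$ for $r<K$. The number $V$ is small, while $Q$ and $R^K$ are $\kappa$-bounded. So we can choose a small $N$ with $N\ge4AQVR^K$ and $N^\gamma\ge5$. Put
\[
\delta=2VR^KN^{\gamma+1-K}.
\]
Then $\delta\ge N^{-K}\ge\nu^{-\kappa^{O(1)}}$ and $A\delta\le N^{\gamma+2-K}/(2Q)\le1$.

If a clique exists, then by (\ref{equiv}) some signs give $F_0=\dots=F_{K-1}=0$. Summing the remaining terms, we get $|F|\le\delta$. If there is no clique, then $Bv\ne0$ for all signs, so the first nonzero $F_r$ has $r<K$. In that case
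\[
|F|\ge N^{\gamma+1-r}\Bigl(\frac1Q-\frac{2VR^{r+1}}N\Bigr)\ge\frac{N^{\gamma+2-K}}{2Q}\ge A\delta .\qedhere
\]
\end{proof}

\begin{thm}\label{roots}
Let $\gamma>0$ be a fixed rational number that is not an integer, and let $S=\sum y_i$. Unless $\mathrm{FPT}=\mathrm{W[1]}$, no algorithm finds optimal signs in (\ref{part}) in time $S^{O(1)}$. Under the Exponential Time Hypothesis there is an $\epsilon>0$ such that none finds them in time $S^{(\log S)^\epsilon}$.
\end{thm}

\begin{proof}
Apply Lemma \ref{gap} with $A=3$, find optimal signs, and evaluate the signed sum to within $\delta/2$. This decides whether $\Gamma$ has a $\kappa$-clique. An algorithm polynomial in $S$ would do so in time $2^{\kappa^{O(1)}}\nu^{O(1)}$.

The Exponential Time Hypothesis implies that 3-colourability of graphs with $n_0$ vertices cannot be decided in time $2^{o(n_0)}$ \cite{IPZ}. Split the vertices of such a graph evenly into $\kappa$ groups. Let the vertices of $\Gamma$ be the proper colourings of single groups, and join compatible colourings of different groups. Then $\nu\le\kappa3^{\lceil n_0/\kappa\rceil}$, and $\kappa$-cliques correspond to 3-colourings. For some constant $C\ge1$, both $S$ and the construction time are at most $2^{\kappa^C}\nu^C$. Taking $\kappa=\lceil n_0^{1/(C+1)}\rceil$ makes this bound $2^{O(n_0^{C/(C+1)})}$. For $\epsilon<1/C$ the total time would be $2^{o(n_0)}$.
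\end{proof}

Theorem \ref{roots} also applies to scheduling with convex resource consumption. There job $j$ has an integer workload $y_j$ and takes time $(y_j/u_j)^p$ when it receives the share $u_j$ of a common resource, where $\sum u_j\le1$ and $p>0$ is a fixed rational. Shabtay and Kaspi \cite{SK} reduced makespan minimization on parallel machines to a partition problem and proved it NP-hard. For two machines, a given assignment has optimal makespan $(W_1^{1/\gamma}+W_2^{1/\gamma})^p$, where $\gamma=p/(p+1)$ and $W_1,W_2$ are the sums of $y_j^\gamma$ on the two machines. This is strictly increasing in $|W_1-W_2|$. So no pseudopolynomial algorithm finds an optimal assignment unless $\mathrm{FPT}=\mathrm{W[1]}$.

\sect{\S 4. The supply problem for fractional $\gamma$}

The numbers $y_i^\gamma$ will be the preferred lot sizes. Since the demand $P$ must be an integer, we need to complete a given number almost to an integer by adding $\gamma$th powers. Approximation modulo one by sums of roots is studied in \cite{Stein,Iyer,Kor}. We need an algorithmic version with the bounds below, and we prove it directly.

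\begin{lem}\label{round}
Let $\tau$ be a rational of small bit length and let $\delta'\ge\nu^{-\kappa^{O(1)}}$. In small time one can find integers $y'_j$ with small sum and $(y'_j)^\gamma\ge5$, and an integer $P$, such that $|\tau+\sum_j(y_j')^\gamma-P|\le\delta'$.
\end{lem}

\begin{proof}
Choose an integer $q\ge\gamma+3$ with $q\le\kappa^{O(1)}$ and $\nu^{\gamma+3-q}\le\delta'$. For an integer $z$ and a large perfect $ab$th power $N$, the numbers $N(N+z)^\gamma$ and $(N+z)^\gamma$ are $\gamma$th powers of integers. Their coefficients at $N^{\gamma+1-r}$, $1\le r<q$, form the vectors
\[
\Bigl(\binom\gamma rz^r\Bigr)_{r=1}^{q-1}\qquad\text{and}\qquad\Bigl(\binom\gamma{r-1}z^{r-1}\Bigr)_{r=1}^{q-1}.
\]
Put $\Theta=(\gamma+1)bq^2$ and $e_0=q^2\lceil2\log_2\Theta+1\rceil$. We claim that these vectors, taken for $z=\pm2^e$ with $0\le e\le e_0$, generate $\mathbb R^{q-1}$ as a cone.

Otherwise some nonzero linear functional is nonnegative on all of them. Then there are reals $\zeta_r$, not all zero, for which both polynomials
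\[
\sum_r\zeta_rz^r\qquad\text{and}\qquad\sum_r\frac{r}{\gamma+1-r}\,\zeta_rz^{r-1}
\]
are nonnegative at all these $z$. For two nonzero coefficients $\zeta_r,\zeta_{r'}$, the ratio $|\zeta_r/\zeta_{r'}|2^{e(r-r')}$ lies in $[1/\Theta,\Theta]$ for at most $2\log_2\Theta+1$ values of $e$. So for some $e\le e_0$ one term $|\zeta_r|2^{er}$ exceeds every other by a factor greater than $\Theta$. The factors $|r/(\gamma+1-r)|$ lie between $1/(\gamma+1)$ and $bq$. Hence the term with this index $r$ determines the signs of both polynomials at $\pm2^e$. One of $r$ and $r-1$ is odd, so one of the four values is negative. This contradiction proves the claim.

By linear programming we write each unit vector as a nonnegative combination of linearly independent generators. By Cramer's rule the coefficients are $\kappa$-bounded and have a $\kappa$-bounded common denominator $\Omega$. Let $N\ge2^{e_0+1}(\gamma+1)$. For each $r$ with $1\le r<q$ we obtain a collection of $\kappa$-boundedly many $\gamma$th powers whose sum is
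\[
(\text{an integer})\cdot N^{\gamma+1}+\Omega N^{\gamma+1-r}+O\bigl(2^{\kappa^{O(1)}}N^{\gamma+1-q}\bigr).
\]
The remainder is estimated as in Lemma \ref{gap}, and the first term is an integer.

Let $\tau'$ be the fractional part of $-\tau$, and let $d_1,\dots,d_{q-1}$ be the first digits after the point of $\tau'/(\Omega N^{\gamma+1})$ in base $N$. Take $d_r$ copies of the $r$th collection for each $r$. Modulo one, the total differs from $\tau'$ by at most $2^{\kappa^{O(1)}}N^{\gamma+2-q}$, where the first factor does not depend on $N$. Choose a small $N\ge\nu$ that exceeds this factor and satisfies $(N/2)^\gamma\ge5$. Then the error is at most $N^{\gamma+3-q}\le\delta'$.
\end{proof}

\begin{thm}\label{dich}
Let $\theta>0$ be a fixed rational number, let the charges $\alpha_i$ be binary rationals as in \S1, and assume $\mathrm{FPT}\ne\mathrm{W[1]}$. Problem (\ref{obj})--(\ref{con}) is pseudopolynomially solvable in the volumes if and only if $1/\theta$ is an integer. The lower bound holds even if $c=\lambda=1$, the prices $\beta_i$ are written in unary, and no supplier can deliver twice.
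\end{thm}

\begin{proof}
Theorem \ref{alg} covers integer $\gamma$, so let $\gamma$ be fractional. Fix an integer $H\ge2^{|\theta-1|}$ and a constant $A>3$ so large that
\begin{equation}\label{A}
\min\Bigl\{\frac{2\gamma A^2}{(\gamma+1)H},\ \frac{2\gamma A}{H},\ \frac{(A-3)^2}{8H^2}\Bigr\}\ge5 .
\end{equation}
Take $y_1,\dots,y_n$ and $\delta$ from Lemma \ref{gap}. Apply Lemma \ref{round} with $\delta'=\delta/4$ to a rational $\tau$ within $\delta/4$ of $\frac32\sum y_i^\gamma$. The resulting $P$ is the demand.

Create an \emph{optional} supplier for each of $y_1,\dots,y_n$. Create a \emph{main} supplier for each of $y_1,\dots,y_n$ and for each $y'_j$. From now on $y_i$ denotes the number attached to supplier $i$, and $x_i^*=y_i^\gamma$. For a set $S$ that contains all main suppliers, put $e_S=P-\sum_{i\in S}x_i^*$. Up to an error of $\delta/2$, the numbers $e_S$ are the halves of the signed sums in (\ref{part}). So $|e_S|\le\delta$ for some $S$ if $\Gamma$ has a $\kappa$-clique, and $|e_S|\ge(A-1)\delta/2$ for all $S$ otherwise.

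Put
\[
c=\lambda=1,\quad \mu=\max_iy_i,\quad \beta_i=\mu-y_i,\quad m_i=\lfloor x_i^*\rfloor-1,\quad M_i=m_i+3 .
\]
Then $[x_i^*-1,x_i^*+1]\subseteq[m_i,M_i]$ and $\sum M_i\ge P$. Since $x_i^*\ge5$, we have $M_i<2m_i$, so nobody delivers twice. Let $\bar\alpha_i=y_i^{\gamma+1}/(\gamma+1)$. As $h'(x_i^*)=y_i$, we have
\[
\bar\alpha_i+\beta_ix+h(x)=\mu x+\Psi_i(x),\qquad \Psi_i(x)=h(x)-h(x_i^*)-h'(x_i^*)(x-x_i^*).
\]
Put $s_i=1/h''(x_i^*)=\gamma y_i^{\gamma-1}$. On $[m_i,M_i]$ the function $h''$ varies by a factor of at most $H$, so there
\[
\frac{(x-x_i^*)^2}{2Hs_i}\le\Psi_i(x)\le\frac{H(x-x_i^*)^2}{2s_i}.
\]
Let $s$ be the sum of the $s_i$ over the main suppliers, and put $\eta=H\delta^2/(2s)$. Every optional supplier has a main copy, so $s\le\sum_{i\in S}s_i\le2s$ whenever $S$ contains all main suppliers.

For the moment let $\alpha_i=\bar\alpha_i$ for optional suppliers and $\alpha_i=0$ for main ones. Put $C_0=\mu P-\sum_{i\text{ main}}\bar\alpha_i$. A feasible plan that uses the set $S$ of suppliers, with lots $x_i$, has a cost $C$ satisfying
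\begin{equation}\label{excess}
C-C_0=\sum_{i\text{ main},\ i\notin S}\bar\alpha_i\;+\;\mu\Bigl(\sum_{i\in S}x_i-P\Bigr)\;+\;\sum_{i\in S}\Psi_i(x_i).
\end{equation}
All three terms are nonnegative.

Suppose that a clique exists. Take $S$ with $|e_S|\le\delta$ and put $x_i=x_i^*+e_Ss_i/\sum_{j\in S}s_j$. This plan is feasible and has volume $P$. It satisfies $C-C_0\le He_S^2/(2\sum_{j\in S}s_j)\le\eta$.

Suppose that no clique exists. We show that every feasible plan has $C-C_0\ge5\eta$, using (\ref{A}) and $\delta\le1/A$.
\begin{itemize}
\item Let some main supplier $i$ be unused. Since $\bar\alpha_is\ge\bar\alpha_is_i\ge\gamma/(\gamma+1)$, the first term of (\ref{excess}) is at least $2\gamma\eta/((\gamma+1)H\delta^2)\ge5\eta$.
\item Let the volume be at least $P+\delta$. Since $\mu s\ge y_is_i\ge\gamma$ for a main supplier $i$, the second term is at least $\mu\delta\ge2\gamma\eta/(H\delta)\ge5\eta$.
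\item In the remaining case $|\sum_{i\in S}(x_i-x_i^*)|\ge|e_S|-\delta\ge(A-3)\delta/2$. By the Cauchy--Schwarz inequality the third term is at least $(A-3)^2\delta^2/(16Hs)\ge5\eta$.
\end{itemize}

Now round each optional charge up to a binary rational, by at most $\eta/n$. The optimal cost is then at most $C_0+2\eta$ if a clique exists and at least $C_0+5\eta$ otherwise. We have $\eta\ge\nu^{-\kappa^{O(1)}}$. So the rounded charges, and the accuracy $t$ needed to tell the two cases apart, take $\kappa^{O(1)}\log\nu$ bits. The numbers $C_0$ and $\eta$ can be computed to this accuracy in small time. The quantities $U$, $L$ and all $\beta_i$ are small. An algorithm polynomial in these and in $t$ would therefore solve the clique problem in time $2^{\kappa^{O(1)}}\nu^{O(1)}$.
\end{proof}

Two questions remain open. The proof uses fixed charges with superpolynomial denominators, so it does not settle the supply problem with fractional $\gamma$ and integer $\alpha_i$. Theorem \ref{roots} has no such restriction, but we do not know whether problem (\ref{part}) is NP-hard when the $y_i$ are written in unary.

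\sect{\S 5. Storage rates that depend on the supplier}

We return to $\theta=1$ and let the goods of supplier $i$ have their own rate $c_i$, so that a lot costs $\alpha_i+\beta_ix+c_ix^2/(2\lambda)$. With at most one delivery per supplier, this is also the one-period unit commitment problem with quadratic costs. Optimal lots no longer share a denominator of pseudopolynomial size. Here the rational weights of Wojtczak \cite{Woj} apply directly, and they give hardness with integer data only.

\begin{thm}\label{strong}
For $\theta=1$ and storage rates that depend on the supplier, problem (\ref{obj})--(\ref{con}) is strongly NP-hard. This holds with integer data and with $m_i=3$, $M_i=5$ for all $i$.
\end{thm}

\begin{proof}
We reduce from the NP-complete problem of covering $\{1,\dots,3q\}$ exactly by some of $n$ given triples \cite{GJ}. Choose distinct primes $p_1,\dots,p_{3q}>n+3$ of polynomial size, with indices read cyclically. Give triple $i$ the weight
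\[
\frac{u_i}{v_i}=4+\sum_{j\text{ in triple }i}\Bigl(\frac1{p_j}-\frac1{p_{j+1}}\Bigr)\in(3,5).
\]
At most six primes occur here, so the integers $u_i$ and $v_i$ are polynomially bounded. If a set $S$ of triples covers the element $j$ exactly $n_j$ times, then its weight is $4|S|+\sum_j(n_j-n_{j-1})/p_j$. Since $|n_j-n_{j-1}|<p_j$, this is an integer only if all $n_j$ are equal. Hence the weight equals $4q$ if and only if $S$ is an exact cover.

Put $P=4q$, $\lambda=1$, $\mu=\max_i2u_iv_i$, and
\[
\alpha_i=u_i^2,\qquad\beta_i=\mu-2u_iv_i,\qquad c_i=2v_i^2 .
\]
Nobody can deliver twice, and a lot $x$ from supplier $i$ costs $\mu x+(v_ix-u_i)^2$. So a feasible plan costs at most $\mu P$ if and only if its volume is $P$ and all its lots equal the corresponding weights. Such a plan exists exactly when an exact cover does.
\end{proof}

\end{document}
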